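\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Wm}{W^{\mathrm{mid}}}

\title{Fairness Under Prior Probability Shift with Unlabeled Target Data:\\
A Trichotomy, Adaptive Impossibility, and Exponential Repair}
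\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier may meet outcome rates that have moved by different amounts in different groups. For this \emph{group-conditional prior probability shift} (GPPS), Asiaee and Aryan proved a dichotomy for fixed classifiers: equalized odds survives the shift, whereas demographic parity and predictive parity generically do not. We extend the theory to all randomized rules that adapt to $m$ unlabeled target observations per group, and to all criteria that equalize a ratio of linear functions of the confusion matrix. Confusion matrices are averaged over the unlabeled sample.
\emph{First}, the dichotomy becomes a trichotomy. Exact parity at unknown prevalences needs no observations, needs exactly one, or is impossible for every finite $m$. Demographic parity is, up to reweighting, the only criterion of the middle kind. Predictive parity is of the last kind whenever the classes overlap.
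\emph{Second}, we quantify the impossibility. If the classes have finite relative entropy and the prevalences are known to within $w$, every rule whose acceptance rates stay away from $0$ and $1$ has worst-case gap at least $\exp(-Cm\log(e/w))$.
\emph{Third}, whenever parity is strictly feasible, we construct a rule with gap at most $\exp(-cm\log(e/w))$ whose risk converges to that of any regular fair benchmark. The exponent is thus determined up to a constant factor, jointly in $m$ and $w$.
\end{abstract}

\section{Introduction}

Suppose a lender flags applicants who are likely to default, and has promised that a flag is equally reliable in every demographic group. A downturn then moves default rates, by a different amount in each group. Outcomes take years to arrive, but each month brings a new batch of unlabeled applications. Can the lender keep its promise by adapting to those batches?

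Asiaee and Aryan \cite{AA} study this kind of shift under the name GPPS. Their main result separates equalized odds, which is invariant, from demographic parity and predictive parity, which generically cannot hold in two prevalence regimes \cite[Theorems 4.3, 4.11 and 4.13]{AA}. The impossibility theorems concern one threshold classifier that is held fixed while the prevalences move. They do not apply to the lender, or to any other method that looks at target data. Asiaee and Aryan give such a method, TAP-GPPS, for demographic parity. They remark that predictive parity is harder to correct without target labels, but prove no separation.

We show that the two criteria behave very differently once adaptation is allowed. One unlabeled observation restores demographic parity exactly. No finite number restores predictive parity, even when the class-conditional laws are known and the prevalences lie in an arbitrarily small known interval. The reason is that the confusion matrix of an adaptive rule is a polynomial in the prevalences. Parity on a small interval therefore extends to the extreme regime in which one group is entirely positive and another entirely negative, and there predictive values cannot agree. This obstruction is exponentially small in the sample size, and we give a rule that matches it.

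\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A trichotomy:} The zeros of one explicit function decide whether a criterion needs $0$, $1$ or infinitely many unlabeled observations (Theorem~\ref{thm:tri}). The result covers randomized rules and any number of groups.
\item \textbf{Impossibility for adaptive rules:} We prove explicit lower bounds on the gap for every $m$ (Theorem~\ref{thm:lower}). For predictive parity we characterize the models in which exact parity is possible (Theorem~\ref{thm:ppv}).
\item \textbf{A matching algorithm:} Residual correction attains the optimal exponent up to a constant factor. Its risk exceeds that of a Lipschitz fair benchmark by $O(m^{-1/2})$, and that of a smooth one by $O(1/m)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:opt}).
\end{itemize}

\noindent Appendix~\ref{app:related} reviews earlier work and the origins of our tools. Appendix~\ref{app:proofs} contains the proofs.

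\section{Setup and Notation}

\subsection{Distributions and ROC Regions}

An individual has features $X$, a label $Y\in\{0,1\}$ and a group $A\in\cA$, where $K:=|\cA|\ge2$ is finite. Let $P_{y,a}$ be the law of $X$ given $Y=y$ and $A=a$. We call $(P_{y,a})$ the \emph{model}, and always assume $P_{0,a}\ne P_{1,a}$. The model is \emph{overlapping} if $P_{0,a}$ and $P_{1,a}$ are mutually absolutely continuous for every $a$. The prevalences are $\pi_a:=\Prb(Y=1\mid A=a)$. At prevalence $p$, the features of group $a$ have law
\[
Q_{a,p}:=pP_{1,a}+(1-p)P_{0,a}.
\]

\paragraph{Classifiers and rates.}
A randomized classifier for group $a$ is a measurable $[0,1]$-valued function $g$. Its true and false positive rates form the pair $\rho=(T,F)=(\int g\,dP_{1,a},\int g\,dP_{0,a})$. These pairs fill a convex set $\cC_a\subseteq[0,1]^2$, the \emph{ROC region}.

Fix a set $E_a$ with $\kappa_a:=P_{1,a}(E_a)-P_{0,a}(E_a)>0$. The rates of the classifiers $0$, $1$, $\mathbf 1_{E_a}$ and $1-\mathbf 1_{E_a}$ span a nondegenerate parallelogram, so
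\begin{equation}\label{eq:diag}
(t,t)\in\inte\cC_a\qquad\text{for }0<t<1.
\end{equation}

\paragraph{Risk.}
The 0--1 risk of rates $(T_a,F_a)_a$ is $\sum_a\Prb(A=a)[\pi_a(1-T_a)+(1-\pi_a)F_a]$.

\subsection{Fairness Metrics}

\begin{definition}[Metric and gap]
A \emph{metric} is a function of a prevalence $p$ and rates $\rho=(T,F)$ of the form
\begin{equation}\label{eq:metric}
\phi(p,\rho)=\frac{N(p,\rho)}{D(p,\rho)}
=\frac{pN_1(T)+(1-p)N_0(F)}{pD_1(T)+(1-p)D_0(F)}.
\end{equation}
Here $N_y$ and $D_y$ are affine, and $D_0,D_1$ are nonnegative on $[0,1]$ and not both identically zero. The \emph{gap} of rates $(\rho_a)_a$ at $\pi\in(0,1)^K$ is
\[
\gap(\pi,\rho):=\max_{a,b}|\phi(\pi_a,\rho_a)-\phi(\pi_b,\rho_b)|,
\]
and is taken to be $\infty$ if a denominator vanishes.
\end{definition}

This is the linear-fractional family of \cite{Celis,JD}; Table~\ref{tab} lists examples. Note that $D>0$ whenever $p,T,F\in(0,1)$. Our results are stated through the \emph{drift form}
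\begin{equation}\label{eq:B}
B(T,F):=N_1(T)D_0(F)-N_0(F)D_1(T).
\end{equation}
We write $\bar B$ for the maximum of $|B|$ on $[0,1]^2$, and $\bar D$ for the maximum of $D$ on $[0,1]^3$.

\begin{table}[t]
\centering\small
\caption{Common criteria, their drift forms, and their types (Definition~\ref{def:type}). Equalized odds is the conjunction of the first two rows.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Quantity equalized & $(N_1,N_0)$ & $(D_1,D_0)$ & $B(T,F)$ & Type\\
\midrule
True positive rate & $(T,0)$ & $(1,0)$ & $0$ & $0$\\
False positive rate & $(0,F)$ & $(0,1)$ & $0$ & $0$\\
Accuracy & $(T,1-F)$ & $(1,1)$ & $T+F-1$ & $0$\\
Acceptance rate (demographic parity) & $(T,F)$ & $(1,1)$ & $T-F$ & $1$\\
Positive predictive value (predictive parity) & $(T,0)$ & $(T,F)$ & $TF$ & $\infty$\\
Negative predictive value & $(0,1-F)$ & $(1-T,1-F)$ & $-(1-T)(1-F)$ & $\infty$\\
$F_1$ score & $(2T,0)$ & $(1+T,F)$ & $2TF$ & $\infty$\\
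False negatives per false positive & $(1-T,0)$ & $(0,F)$ & $(1-T)F$ & $\infty$\\
Acceptance rate over prevalence \cite{BM} & $(T,F)$ & $(1,0)$ & $-F$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Target-Aware Rules Under Prior Probability Shift}

Under GPPS the source and target share the model, and the target prevalence vector $\pi$ is unknown. As in the impossibility theorems of \cite{AA}, we work with source quantities at population level, so rules may depend on the model. This only strengthens our lower bounds. Corollary~\ref{cor:mis} treats an inexact model.

A \emph{window} of width $w>0$ is a cube $W=\prod_a[l_a,l_a+w]\subset(0,1)^K$. Its \emph{margin} is the largest $\alpha$ with $W\subseteq[\alpha,1-\alpha]^K$. A \emph{grid of size $s$} is a product of $K$ subsets of $(0,1)$, each with $s$ elements.

\begin{definition}[$m$-sample rule]
Let $S=(X'_{a,j})_{a\in\cA,\,j\le m}$ consist of independent observations $X'_{a,j}\sim Q_{a,\pi_a}$. An \emph{$m$-sample rule} accepts a new individual $(x,a)$ with probability $h(x,a,S)$, where $h$ is measurable. Its \emph{realized rates} $\hat\rho_a(S)\in\cC_a$ are the rates of $h(\cdot,a,S)$. Its \emph{pooled rates} are
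\[
\rho_a(\pi)=(T_a(\pi),F_a(\pi)):=\E_\pi\,\hat\rho_a(S).
\]
The rule is \emph{fair at $\pi$} if $\gap(\pi,\rho(\pi))=0$. Its worst-case gap is
\[
\Gap(h,W):=\sup_{\pi\in W}\gap(\pi,\rho(\pi)).
\]
\end{definition}

A fixed classifier is a $0$-sample rule. A rule is \emph{informative} if, at some $\pi\in(0,1)^K$, it has $T_a\ne F_a$ in every group. It is \emph{nondegenerate} if, at some $\pi\in(0,1)^K$, every acceptance rate $\pi_aT_a+(1-\pi_a)F_a$ lies in $(0,1)$. Informative rules are nondegenerate.

\paragraph{Intuition and examples.}
Every method that estimates prevalences and then adjusts thresholds is an $m$-sample rule. So is a method that classifies a batch of $m$ people per group jointly, as seen by a random member of the batch. Pooled rates are the probabilities $\Prb(\hat Y=1\mid Y,A)$ over all the randomness in the procedure. An auditor measures them by combining many independent batches. Proposition~\ref{prop:frozen} treats the case where one realized classifier is kept and audited.

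\section{Invariance, Repair, and Impossibility}

\subsection{Drift of a Fixed Classifier}

We begin with $m=0$, where the drift form describes the effect of a shift completely.

\begin{proposition}[Drift identity]\label{prop:drift}
For fixed rates $\rho$ with positive denominators,
\begin{equation}\label{eq:drift}
\phi(p',\rho)-\phi(p,\rho)=\frac{(p'-p)\,B(\rho)}{D(p,\rho)\,D(p',\rho)}.
\end{equation}
Consequently, on a window of width $w$, every fixed classifier satisfies
\[
\Gap(h,W)\ge\frac{w}{2\bar D^2}\bigl(|B(\rho_a)|+|B(\rho_b)|\bigr)\qquad\text{for all }a\ne b.
\]
\end{proposition}

This recovers the dichotomy of \cite{AA}. Error rates have $B=0$ and do not move. For any metric, parity in two regimes forces the right side of \eqref{eq:drift} to agree across groups. For demographic parity this says that $(\pi'_a-\pi_a)(T_a-F_a)$ does not depend on $a$, which is their constraint.

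\subsection{The Trichotomy}

\begin{definition}[Type of a metric]\label{def:type}
A metric has \emph{type $0$} if $B$ has a zero $(T,F)\in(0,1)^2$ with $T\neq F$. It has \emph{type $1$} if $B$ is a nonzero multiple of $T-F$. It has \emph{type $\infty$} if $B$ has no zero in $(0,1)^2$.
\end{definition}

\begin{theorem}[Zero, one, or infinitely many observations]\label{thm:tri}
Every metric has exactly one type. The type equals the least $m$ for which some overlapping model admits an informative $m$-sample rule that is fair throughout a window. In detail:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Type $0$.} In some overlapping model, an informative fixed classifier is fair at every $\pi\in(0,1)^K$. If also $B(t,t)=0$ for some $t\in(0,1)$, this holds in every model.
\item \textbf{Type $1$.} For some $\theta>0$, the metric is an injective function of the reweighted acceptance rate
\begin{equation}\label{eq:z}
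z=\frac{\theta pT+(1-p)F}{\theta p+1-p}.
\end{equation}
In every model, no informative fixed classifier is fair throughout a window, but some $1$-sample rule is fair and has $T_a>F_a$ for all $a$ at every $\pi\in(0,1)^K$.
\item \textbf{Type $\infty$.} In every overlapping model and for every $m$, no nondegenerate $m$-sample rule is fair at all points of a grid of size $2m+2$. In particular, none is fair throughout a window.
\end{enumerate}
\end{theorem}

The extra condition in (i) holds for the first three rows of Table~\ref{tab}. Part (iii) also rules out every stronger requirement, such as sufficiency of the binary decision.

\begin{remark}[What was known about type $1$]
For demographic parity itself, a rule may accept an individual whose score exceeds that of one unlabeled member of the same group, with ties broken at random. The acceptance rate is then $1/2$ by exchangeability. Exact parity through ranks is known \cite{CS}. The new content of (ii) is that reweighted demographic parity is the only criterion of this type.
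\end{remark}

\subsection{Shift-Robust Impossibility for Adaptive Rules}

The next theorem makes part (iii) quantitative. Let $L:=\max_{y,a}\KL(P_{y,a}\,\|\,P_{1-y,a})$.

\begin{theorem}[Lower bound for type $\infty$]\label{thm:lower}
Let the metric have type $\infty$, let $L<\infty$, and let $W$ have width $w$. Let $h$ be an $m$-sample rule whose acceptance rates lie in $[\eta,1-\eta]$ at some point of $W$, where $\eta>0$. Then
\[
\Gap(h,W)\ \ge\ \frac{\bar B}{\bar D^2}\Bigl(\frac w4\Bigr)^{4m+2}
\exp\Bigl(-\frac{2\bigl((2m+1)L+\log2\bigr)}{\eta}\Bigr).
\]
\end{theorem}

For predictive parity we can say exactly how much overlap the impossibility needs.

\begin{theorem}[Predictive parity]\label{thm:ppv}
Let $\phi$ be the positive predictive value, let $m\ge0$, and let $W$ have width $w$.
\begin{enumerate}[label=(\roman*)]
\item Some $m$-sample rule with positive true positive rates is fair throughout $W$ if and only if $P_{1,a}\not\ll P_{0,a}$ for every $a$.
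\item If $P_{1,a}\ll P_{0,a}$ and the other prevalences are fixed in $(0,1)$, an $m$-sample rule with positive true positive rates is fair for at most $2m+1$ values of $\pi_a$.
\item If the model is overlapping and $\Lambda^{-1}\le dP_{1,a}/dP_{0,a}\le\Lambda$ for all $a$, then every $m$-sample rule satisfies
\[
\Gap(h,W)\ge\Bigl(\frac{w}{4\Lambda}\Bigr)^{4m+2}.
\]
\end{enumerate}
\end{theorem}

Thus exact predictive parity requires every group to contain individuals who are positive with certainty. The last result of this section shows why exact or exponentially accurate parity must refer to pooled rates.

\begin{proposition}[A single realized classifier]\label{prop:frozen}
Let $W$ have width $w$ and margin $\alpha$, and let $m\ge1$. For any metric and $m$-sample rule, suppose that $\beta:=\E_\pi|B(\hat\rho_a(S))|>0$ for some $a$ and $\pi\in W$. Then
\[
\sup_{\pi'\in W}\E_{\pi'}\gap(\pi',\hat\rho(S))\ \ge\ \frac{\beta}{8\bar D^2}\min\Bigl\{w,\ \frac{\beta}{\bar B}\sqrt{\frac\alpha m}\Bigr\}.
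\]
\end{proposition}

For demographic parity, $\beta$ is the mean absolute difference between the realized true and false positive rates. The proposition therefore extends the demographic parity impossibility of \cite{AA} to the output of any adaptive method, including TAP-GPPS.

\section{Target-Aware Residual Correction}\label{sec:method}

We now construct a rule that matches Theorem~\ref{thm:lower}. It plugs estimated prevalences into a family of fair classifiers, estimates the unfairness that this causes, and cancels it.

\subsection{Fair Benchmarks}

Let $I_a(p):=\{\phi(p,\rho):\rho\in\inte\cC_a\}$. Parity is \emph{strictly feasible} on $W$ if $\bigcap_aI_a(\pi_a)\neq\emptyset$ for every $\pi\in W$. This says that someone who knew $\pi$ could be fair using interior rates.

\begin{definition}[Benchmark]
Let $W^+$ be a window with $W\subset\inte W^+$. A \emph{benchmark} for $W$ is a Lipschitz map $\rho^*:W^+\to\prod_a\cC_a$ with the following property. For every $\pi\in W^+$, the values $\phi(\pi_a,\rho_a^*(\pi))$ have positive denominators and equal a common level $\lambda(\pi)\in\bigcap_aI_a(\pi_a)$.
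\end{definition}

A benchmark may lie on the boundary of the ROC regions, as likelihood-ratio thresholds do. In particular, it may be the risk-optimal fair classifier whenever that classifier satisfies the definition. We put $\gamma_m:=1/m$ if $\rho^*$ is $C^2$, and $\gamma_m:=m^{-1/2}$ otherwise.

Let $n:=(N_1',N_0')$ and $d:=(D_1',D_0')$ be the vectors of slopes. We describe the construction when $n$ is not a multiple of $d$. This covers all of Table~\ref{tab}, and Appendix~\ref{app:reduce} reduces the general case to it. Choose $\xi=(\xi_1,\xi_0)$ with $n\cdot\xi=1$ and $d\cdot\xi=0$, and let $v(p):=(\xi_1/p,\ \xi_0/(1-p))$. A move in direction $v(p)$ changes only the numerator:
\begin{equation}\label{eq:move}
N(p,\rho+sv(p))=N(p,\rho)+s,\qquad D(p,\rho+sv(p))=D(p,\rho).
\end{equation}

\begin{lemma}[Interior benchmarks]\label{lem:select}
\leavevmode
\begin{enumerate}[label=(\roman*)]
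\item Every benchmark $\rho^*$ has a companion benchmark $\rho^\circ$ with the same level $\lambda$ and with values in $\prod_a\inte\cC_a$. The companion is $C^2$ if $\rho^*$ is.
\item If parity is strictly feasible on $W$, then $W$ has a $C^2$ benchmark with values in $\prod_a\inte\cC_a$.
\end{enumerate}
\end{lemma}

By compactness, there is $r_0>0$ such that $\cC_a$ contains the closed ball of radius $r_0$ about every $\rho_a^\circ(\pi)$. For $\varepsilon\in[0,1]$, define
\[
\rho^\varepsilon:=(1-\varepsilon)\rho^*+\varepsilon\rho^\circ .
\]
This mixture still has level $\lambda$, because the equation $N=\lambda D$ is affine in $\rho$. By convexity, $\cC_a$ contains the ball of radius $\varepsilon r_0$ about $\rho^\varepsilon_a(\pi)$. The correction will fit inside this ball.

\subsection{Estimating the Residual from Unlabeled Data}

We use the standard confusion-matrix statistics \cite{Lipton}
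\[
U_{a,j}:=\frac{\mathbf 1\{X'_{a,j}\in E_a\}-P_{0,a}(E_a)}{\kappa_a}.
\]
They have mean $\pi_a$, and both $|U_{a,j}|$ and $|1-U_{a,j}|$ are at most $M:=\max_a1/\kappa_a$.

Take four disjoint blocks of $k:=\lfloor m/4\rfloor$ observations in each group. Let $\bar U^1,\bar U^2,\bar U^3\in\mathbb R^K$ be the means of the first three blocks, and let $\hat\pi$ be their average. Write $[u]$ for the coordinatewise projection of $u$ onto $W^+$, and define
\begin{equation}\label{eq:psi}
\Psi_a(u,u',u''):=N\bigl(u''_a,\rho_a^\varepsilon([u])\bigr)-\lambda([u'])\,D\bigl(u''_a,\rho_a^\varepsilon([u])\bigr).
\end{equation}
The statistic $\Psi_a(\bar U^1,\bar U^2,\bar U^3)$ is unbiased for the residual in the parity equation of the plug-in rule. It fluctuates too much to serve as a correction. Averaging it over reorderings of the sample keeps its mean and makes it $O(\gamma_m)$ outside an event of exponentially small probability.

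To move in direction $v(\pi_a)$, we must also divide by the unknown $\pi_a$ and $1-\pi_a$.

\begin{lemma}[Bounded estimates of reciprocals]\label{lem:recip}
Let $0<\alpha\le1/2$. There are statistics $V_{1,a},V_{0,a}$ of $k$ of the variables $U_{a,j}$ such that $|V_{y,a}|\le C$ and, for all $\pi_a\in[\alpha,1-\alpha]$,
\[
\Bigl|\E V_{1,a}-\frac1{\pi_a}\Bigr|+\Bigl|\E V_{0,a}-\frac1{1-\pi_a}\Bigr|\le Ce^{-ck}.
\]
The constants $c,C>0$ depend only on $\alpha$ and $M$.
\end{lemma}

This lemma is essentially a case of the fast simulation theorem of Nacu and Peres \cite{NP}. We include a direct proof.

\subsection{The Residual Correction Algorithm}

Fix a window $\Wm$ with $W\subset\inte\Wm$ and $\Wm\subset\inte W^+$. Algorithm~\ref{alg} specifies a rule through its realized rates. These depend on finitely many indicators, so choosing one classifier for each possible value gives a measurable rule. The constant $C_0$ is set in the proof.

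\begin{algorithm}[ht]
\caption{Residual correction under GPPS}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a benchmark $\rho^*$, a grid $\Gamma$ in a window $W'\subseteq W$, and the sample $S$. Set $\varepsilon\gets C_0\gamma_m$.
\STATE Let $\hat R_a$ be the average of $\Psi_a(\bar U^1,\bar U^2,\bar U^3)$ over all reorderings of the first $3k$ observations within each group.
\STATE If $\hat\pi\notin\Wm$, set $\hat R_a\gets0$ for all $a$.
\STATE Compute $V_{1,a}$ and $V_{0,a}$ from the fourth block.
\STATE Set $\hat\rho_a\gets\rho_a^\varepsilon([\bar U^1])-\hat R_a\cdot(\xi_1V_{1,a},\ \xi_0V_{0,a})$.
\STATE Subtract from $\hat\rho_a$ the interpolation term \eqref{eq:interp}, which cancels the remaining error on $\Gamma$.
\STATE \textbf{Output:} for each group $a$, a classifier with rates $\hat\rho_a$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

Constants in this section may depend on the model, the metric, $W$ and the benchmark. They do not depend on $m$, $W'$ or $\Gamma$.

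\begin{theorem}[Exponential repair]\label{thm:upper}
Fix any metric and a benchmark $\rho^*$ for $W$. There are $c,C,m_0>0$ with the following property. For every $m\ge m_0$, every window $W'\subseteq W$ of width $w$, and every grid $\Gamma\subset W'$ of size at most $cm$, some $m$-sample rule $h$ satisfies:
\begin{enumerate}[label=(\roman*)]
\item \textbf{Fairness.} The rule is fair at every point of $\Gamma$, and
\[
\Gap(h,W')\le(w/e)^{cm},\qquad \Gap(h,W)\le e^{-cm}.
\]
\item \textbf{Utility.} $|\rho_a(\pi)-\rho_a^*(\pi)|\le C\gamma_m$ for all $a$ and $\pi\in W$. Hence the risk exceeds that of the benchmark by at most $C\gamma_m$.
\item \textbf{Realized gap.} $\E_\pi\gap(\pi,\hat\rho(S))\le Cm^{-1/2}$ for all $\pi\in W$.
\end{enumerate}
\end{theorem}

Part (iii) has the order in $m$ of Proposition~\ref{prop:frozen}. Part (i) matches Theorem~\ref{thm:lower}, as we now record.

\begin{corollary}[Optimal order of the exponent]\label{cor:opt}
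Let the metric have type $\infty$, let $L<\infty$, and let parity be strictly feasible on $W$. Fix a sufficiently small $\eta>0$. For a window $W'\subseteq W$ of width $w$, let $\Gap^*_m(W')$ be the infimum of $\Gap(h,W')$ over $m$-sample rules with acceptance rates in $[\eta,1-\eta]$ on $W'$. Then, uniformly over such windows and all large $m$,
\[
\Gap_m^*(W')=\exp\Bigl(-\Theta\bigl(m\log(e/w)\bigr)\Bigr),
\]
with constants that may also depend on $\eta$. The largest size of a grid in $W$ on which a nondegenerate $m$-sample rule can be fair is $\Theta(m)$.
\end{corollary}

\begin{remark}[The Gaussian model]
Suppose the two classes in each group are Gaussian with distinct means and a common nonsingular covariance, as in the synthetic model of \cite{AA}. Then $L<\infty$, and $T/F\to\infty$ along distant half-spaces. For predictive parity, the interval $I_a(p)$ therefore contains $[p,1)$. So Corollary~\ref{cor:opt} applies on every window.
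\end{remark}

\paragraph{Misspecification.}
An error in the model is not amplified by the sample size. This covers both an estimated source model and approximate GPPS.

\begin{corollary}[Inexact models]\label{cor:mis}
Suppose the true target class-conditional laws are within total variation distance $\delta$ of the model used in Theorem~\ref{thm:upper}, where $\delta$ is below a constant. Then the true pooled gap is at most $e^{-cm}+C\delta$ at every $\pi\in W$ whose sup-norm distance from the boundary of $W$ is at least $M\delta$.
\end{corollary}

\section{Discussion}

\paragraph{Practical implications.}
With overlapping classes, no label-free procedure with a bounded sample can guarantee exact predictive parity under unknown prevalence shift. A small tolerance changes the picture. Under the conditions of Corollary~\ref{cor:opt} and on a fixed window, a pooled gap of $\delta$ takes $\Theta(\log(1/\delta))$ observations per batch. The same tolerance for each realized classifier takes order $\delta^{-2}$ observations when $\beta$ in Proposition~\ref{prop:frozen} is bounded below. A fairness requirement should therefore say which of the two quantities is audited.

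\paragraph{Limitations and extensions.}
We determine the exponent only up to a constant factor, and we do not claim that $\gamma_m$ is the optimal cost in risk. The constants may be poor, and we have not tested the algorithm empirically. For a type $0$ metric whose drift form has no zero on the open diagonal, we do not determine the required sample size model by model. The lower bounds assume a bounded sample size and do not cover unbounded sequential sampling. Multi-class labels and the simultaneous repair of several metrics are not treated.

\section{Conclusion}

Once a rule may use unlabeled target data, the dichotomy between invariant and drifting criteria becomes a trichotomy. Equalized odds needs no target data, demographic parity needs one observation, and predictive parity cannot be met exactly with any finite number. For strictly feasible criteria of the last kind and classes of finite relative entropy, the best worst-case gap is $\exp(-\Theta(m\log(e/w)))$. It is attained with a vanishing loss of accuracy relative to a fair benchmark.

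\section*{Broader Impact}

These results may help auditors set attainable tolerances. The rules use group membership and randomization, and they let one person's decision depend on other people's features. Each of these can be inappropriate in an application. Pooled parity also does not imply parity within each batch.

\appendix
\section{Related Work}\label{app:related}

\paragraph{Statistical group fairness.}
The impossibility results of Chouldechova \cite{Chou} and Kleinberg et al.\ \cite{KMR} set several criteria against each other under one distribution. Ours concern one criterion under many distributions. Linear-fractional metrics are studied by Celis et al.\ \cite{Celis} and by Jiang and Dobriban \cite{JD}.

\paragraph{Post-processing for fairness.}
Choosing a classifier through a point of the ROC region goes back to Hardt et al.\ \cite{Hardt}. Optimal classifiers under predictive parity or sufficiency at a given distribution are described in \cite{ZDC,Baumann,BL}, and are natural candidates for our benchmarks. Chzhen and Schreuder \cite{CS} obtain exact demographic parity from ranks in an unlabeled sample, with probabilities taken over that sample. We use the same convention.

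\paragraph{Fairness under distribution shift.}
Chen et al.\ \cite{Chen} note that equalized odds is invariant under groupwise label shift. They also bound the drift of demographic parity from above in terms of $|T_a-F_a|$, which is the counterpart of Proposition~\ref{prop:drift}. Taturyan et al.\ \cite{TLC} study fixed predictors under changes in group composition.

\paragraph{Label shift and unbiased estimation.}
Our statistics $U_{a,j}$ are the binary case of the estimator in \cite{Lipton}. Podkopaev and Ramdas \cite{PR} give approximate calibration guarantees under label shift. It is classical that expectations of statistics of coin tosses are polynomials in the bias, and that unbiasedness can conflict with a range constraint at the boundary \cite{Hoeff}. Our impossibility proof applies that idea to the cross-multiplied parity equation. Exponentially accurate simulation of analytic functions comes from the theory of Bernoulli factories \cite{KO,NP}, and bias removal by polynomial approximation is standard in functional estimation \cite{WY}. Those results do not directly give Theorem~\ref{thm:upper}, because the benchmark need not be analytic and may lie on the boundary of the ROC region. We let the common level depend on $m$ and control the residual by Rao--Blackwell averaging.

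\paragraph{Fairness under prior probability shift.}
The closest work is that of Asiaee and Aryan \cite{AA}, whose setting we adopt. Biswas and Mukherjee \cite{BM} introduce proportional equality for this shift and approximate it using prevalence estimates. Their criterion has type $\infty$. We know of no earlier classification of criteria by unlabeled sample size, impossibility theorem for predictive parity that covers all adaptive rules, or matching exponential bounds on the gap.

\section{Complete Proofs}\label{app:proofs}

\subsection{Polynomial Preliminaries}

We use Bernstein's growth inequality \cite[Chapter 4]{DL}. If a polynomial of degree at most $q$ is bounded by $1$ in modulus on $[-1,1]$, then it is bounded by $\varrho^q$ on and inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. A real $x$ with $|x|>1$ lies on such an ellipse with $\varrho\le2|x|$. After rescaling, every polynomial $f$ of degree at most $q$ and every interval $I\subseteq[0,1]$ of length $w$ satisfy
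\begin{equation}\label{eq:cheb}
\max_{[0,1]}|f|\le(4/w)^q\max_I|f|.
\end{equation}

Expanding $\bigotimes_aQ_{a,\pi_a}^{\otimes m}$ shows that pooled rates are polynomials on $[0,1]^K$, of degree at most $m$ in each coordinate. Fix two groups $a\ne b$ and fix the other prevalences. Define
\[
G(\pi_a,\pi_b):=N(\pi_a,\rho_a(\pi))\,D(\pi_b,\rho_b(\pi))-N(\pi_b,\rho_b(\pi))\,D(\pi_a,\rho_a(\pi)).
\]
This polynomial has degree at most $2m+1$ in each variable, and it vanishes wherever the rule is fair. Let $\pi^\dagger$ be the point with $\pi_a=1$, $\pi_b=0$ and the other coordinates as fixed. By \eqref{eq:metric} and \eqref{eq:B},
\begin{equation}\label{eq:corner}
G(1,0)=B\bigl(T_a(\pi^\dagger),F_b(\pi^\dagger)\bigr).
\end{equation}
Let $W_{ab}$ be the product of the $a$ and $b$ sides of a window of width $w$. Applying \eqref{eq:cheb} in each variable gives
\begin{equation}\label{eq:extrap}
|G(1,0)|\le(4/w)^{4m+2}\max_{W_{ab}}|G|.
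\end{equation}

\subsection{Proof of Proposition~\ref{prop:drift}}
\begin{proof}
Expanding \eqref{eq:metric} gives
\[
N(p',\rho)D(p,\rho)-N(p,\rho)D(p',\rho)=\bigl[p'(1-p)-p(1-p')\bigr]B(\rho)=(p'-p)B(\rho),
\]
which is \eqref{eq:drift}. For the bound we may assume that the gap is finite. As $\pi_a$ runs over its side of $W$, the value $\phi(\pi_a,\rho_a)$ covers an interval of length at least $w|B(\rho_a)|/\bar D^2$. The coordinates vary independently, and the largest distance between points of two intervals is at least half the sum of their lengths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tri} (Trichotomy)}
\begin{proof}
The three types are disjoint. They are exhaustive by the following claim.

\emph{Claim.} If $B(t,t)=0$ with $0<t<1$, and all zeros of $B$ near $(t,t)$ lie on the diagonal, then the metric has type $1$.

Since $B$ is affine in each variable, we can write $B=b_1(T-t)+b_0(F-t)+b_2(T-t)(F-t)$. If $b_0=0$, then $B$ vanishes on the line $T=t$, contrary to assumption. So $b_0\ne0$, and for each $T$ near $t$ the function $B(T,\cdot)$ has a zero near $t$. That zero must be $T$. Hence $B(T,T)=0$ near $t$, which gives $b_2=0$ and $b_1=-b_0$. This proves the claim.

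\emph{Part (i).} Let $(T,F)\in(0,1)^2$ be a zero of $B$ with $T\neq F$. By \eqref{eq:drift}, $\phi(p,(T,F))$ does not depend on $p$. A classifier with these rates in all groups is therefore informative and fair everywhere. In the overlapping model $P_{1,a}=\mathrm{Bernoulli}(T)$, $P_{0,a}=\mathrm{Bernoulli}(F)$, the classifier $\hat Y=X$ has these rates. If $B(t,t)=0$, the claim gives off-diagonal zeros arbitrarily near $(t,t)$. In any model, one of them lies in every $\cC_a$ by \eqref{eq:diag}.

\emph{Part (ii).} Let $B=b(T-F)$ with $b\neq0$. Define $2\times2$ matrices $A_y$ by $(N_y(t),D_y(t))^\top=A_y(t,1)^\top$, and let $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Then
\[
B(T,F)=(T,1)A_1^\top\Omega A_0(F,1)^\top,\qquad T-F=(T,1)\,\Omega\,(F,1)^\top.
\]
So $A_1^\top\Omega A_0=b\Omega$, and $A_0$ is invertible. Comparing with the identity $A_0^\top\Omega A_0=\det(A_0)\Omega$ gives $A_1=\theta A_0$, where $\theta=b/\det A_0\neq0$. Since $D_0\not\equiv0$ and $D_0,D_1\ge0$, we have $\theta>0$. It follows that $\phi=N_0(z)/D_0(z)$ with $z$ as in \eqref{eq:z}. This function of $z$ is injective because $A_0$ is invertible.

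An informative fixed classifier has positive gap on every window, by Proposition~\ref{prop:drift}. With one observation per group, take
\[
\hat\rho_a=(\tfrac12,\tfrac12)+s\,(1-U_{a,1},\ -\theta U_{a,1}),
\]
where $U_{a,1}$ is the bounded unbiased statistic of Section~\ref{sec:method}. By \eqref{eq:diag}, this point lies in $\cC_a$ for small $s>0$. The pooled rates are $T_a=\frac12+s(1-\pi_a)$ and $F_a=\frac12-s\theta\pi_a$. Thus $T_a>F_a$, and $z=1/2$ in every group.

\emph{Part (iii).} Suppose a nondegenerate rule is fair on a grid of size $2m+2$. Fix $a\neq b$, and fix the other prevalences at grid values. Then $G$ vanishes on a $(2m+2)\times(2m+2)$ grid, so $G\equiv0$.

By overlap, the laws $Q_{a,p}$ for $p\in[0,1]$ all have the same null sets, and likewise in the other groups. Nondegeneracy says that the acceptance probability of each group is neither almost surely $0$ nor almost surely $1$. This remains true at $\pi^\dagger$ and given either label. So $T_a(\pi^\dagger),F_b(\pi^\dagger)\in(0,1)$, and \eqref{eq:corner} gives $G(1,0)\ne0$, a contradiction.

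The description of the type as a least sample size follows from (i)--(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}
\begin{proof}
Assume the gap is finite, and let $\pi^0\in W$ be the point in the hypothesis. Fix $a\ne b$, and fix the other prevalences at their values in $\pi^0$.

The function $B$ has constant sign on the open square, so its corner values have that sign or vanish. It is the bilinear interpolation of these values, and one of them has modulus $\bar B$. Hence
\begin{equation}\label{eq:Blow}
|B(T,F)|\ge\bar B\min(T,1-T)\min(F,1-F).
\end{equation}

Compare two laws of $(X,S)$. In the first, $X\sim Q_{a,\pi_a^0}$ and $S$ is drawn at $\pi^0$. In the second, $X\sim P_{1,a}$ and $S$ is drawn at $\pi^\dagger$. They differ in $2m+1$ independent coordinates. By convexity, each coordinate contributes at most $L$ to the relative entropy of the first law with respect to the second.

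The rule accepts $(X,a)$ with probability $u\in[\eta,1-\eta]$ under the first law, and with probability $T:=T_a(\pi^\dagger)$ under the second. The data processing inequality gives
\[
(2m+1)L\ge u\log\frac1T+(1-u)\log\frac1{1-T}-\log2
\ge\eta\log\frac1{\min(T,1-T)}-\log2 .
\]
The same argument applies to $F_b(\pi^\dagger)$. By \eqref{eq:corner} and \eqref{eq:Blow},
\[
|G(1,0)|\ge\bar B\exp\bigl(-2((2m+1)L+\log2)/\eta\bigr).
\]
On $W_{ab}$ we have $|G|\le\bar D^2\Gap(h,W)$. Now apply \eqref{eq:extrap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ppv} (Predictive Parity)}
\begin{proof}
The laws of $S$ at all $\pi\in(0,1)^K$ have the same null sets. So positivity of a pooled rate does not depend on which such $\pi$ is used.

\emph{Part (ii).} Fix $b\ne a$. Since $P_{1,a}\ll P_{0,a}$, the law of $S$ at $\pi_a=0$ dominates its law at any other value of $\pi_a$. Hence $T_b>0$ at $\pi_a=0$. Applying the same domination to the new individual, positivity of $T_a$ implies that $F_a>0$ at $\pi_a=0$. Therefore $G(0,\pi_b)=-\pi_bT_bF_a\ne0$. So $G(\cdot,\pi_b)$ is a nonzero polynomial of degree at most $2m+1$, and has at most $2m+1$ roots.

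\emph{Part (i).} Necessity follows from (ii). Conversely, suppose each group has a set that is $P_{0,a}$-null and has positive $P_{1,a}$-measure. Accepting exactly on these sets gives predictive value $1$ in all groups at all prevalences.

\emph{Part (iii).} Assume the gap is finite, so that the acceptance rates, which are the denominators, are positive on $W$. Fix $a\neq b$, and fix the other prevalences within their sides of $W$. In every group, $dQ_{a,p}/dP_{y,a}\le\Lambda$. Changing measure in $2m+1$ coordinates gives, on $W_{ab}$,
\[
0<D(\pi_a,\rho_a(\pi))\le\Lambda^{2m+1}T_a(\pi^\dagger),\qquad
0<D(\pi_b,\rho_b(\pi))\le\Lambda^{2m+1}F_b(\pi^\dagger).
\]
By \eqref{eq:corner}, $G(1,0)=T_a(\pi^\dagger)F_b(\pi^\dagger)>0$. Thus $\max_{W_{ab}}|G|\le\Lambda^{4m+2}G(1,0)\Gap(h,W)$. Insert this in \eqref{eq:extrap} and divide by $G(1,0)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frozen}}
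\begin{proof}
Let $t:=\frac12\min\{w,(\beta/\bar B)\sqrt{\alpha/m}\}$. Choose $\pi'\in W$ that differs from $\pi$ by $t$ in coordinate $a$ only. Let $\mu$ and $\mu'$ be the corresponding laws of $S$. By data processing and the $\chi^2$ bound for Bernoulli laws,
\[
\KL(\mu'\,\|\,\mu)\le \frac{mt^2}{\pi_a(1-\pi_a)}\le \frac{2mt^2}{\alpha}.
\]
Pinsker's inequality gives $\mathrm{TV}(\mu,\mu')\le t\sqrt{m/\alpha}\le\beta/(2\bar B)$.

For each $S$, compare group $a$ with any other group. By \eqref{eq:drift} and the triangle inequality, $\gap(\pi,\hat\rho)+\gap(\pi',\hat\rho)\ge t|B(\hat\rho_a)|/\bar D^2$. Integrating against $\min(\mu,\mu')$ gives
\[
\E_\pi\gap(\pi,\hat\rho)+\E_{\pi'}\gap(\pi',\hat\rho)
\ge\frac t{\bar D^2}\bigl(\beta-\bar B\,\mathrm{TV}(\mu,\mu')\bigr)\ge\frac{t\beta}{2\bar D^2}.
\]
One of the two terms is at least half of the right side.
\end{proof}

\subsection{Reduction to a Movable Numerator}\label{app:reduce}

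Suppose $n=td$ for a real $t$. Then $\ell:=N-tD$ is an affine function of $p$ alone, and $\phi=t+\ell(p)/D$. In Lemma~\ref{lem:select} and Theorem~\ref{thm:upper}, parity is feasible throughout a window, namely $W$ or $W^+$.

If $\ell\equiv0$ or $d=0$, then $\phi$ does not depend on the rates. Feasibility on a window makes it constant on an interval of prevalences, and hence constant. Every rule with positive denominators is then fair. The lemma holds with the rates $(\frac12,\frac12)$. The theorem holds with $\hat\rho_a=\rho_a^*([\bar U^1])$, by Step~5 below.

Otherwise $\ell$ has at most one zero. Parity at $\pi$ forces all the numbers $\ell(\pi_a)$ to have the same sign, or all to vanish. The coordinates vary independently, so these numbers have one strict sign throughout the window. We then replace $\phi$ by
\[
\psi:=\frac{D}{|\ell|}=\frac1{|\phi-t|}.
\]
Near the window, $\psi$ has the form \eqref{eq:metric} with a positive denominator, and its slope vectors are $d\ne0$ and $0$. The proofs below use the sign of the denominator only there. A benchmark for $\phi$ is one for $\psi$, and conversely when the rates are interior. Finally, $\phi=t\pm1/\psi$ is a Lipschitz function of $\psi$ near the values taken by the benchmark. So the conclusions for $\psi$ imply those for $\phi$, after adjusting the constants.

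From now on we may assume \eqref{eq:move}.

\subsection{Proof of Lemma~\ref{lem:select}}
\begin{proof}
Suppose $\zeta\in\inte\cC_a$ and $\phi(p_0,\zeta)=\lambda_0$. For $(p,\lambda)$ near $(p_0,\lambda_0)$, the point
\begin{equation}\label{eq:local}
\zeta-\bigl(N(p,\zeta)-\lambda D(p,\zeta)\bigr)v(p)
\end{equation}
lies in $\inte\cC_a$, depends smoothly on $(p,\lambda)$, and has level $\lambda$ by \eqref{eq:move}.

\emph{Part (i).} The level $\lambda(\pi)$ is as regular as $\rho^*$. Substituting $(\pi_a,\lambda(\pi))$ in \eqref{eq:local} gives a suitable choice of $\rho_a^\circ$ near each point of $W^+$. The interior points with a given level form a convex set. A finite smooth partition of unity therefore combines the local choices into a global one.

\emph{Part (ii).} Each $I_a(p)$ is an interval, being the continuous image of a convex set. By \eqref{eq:local}, the set $\{(\pi,\lambda):\lambda\in\bigcap_aI_a(\pi_a)\}$ is open. Its fibers are convex, and they are nonempty over $W$ and hence over some larger window $W^+$. Combining locally constant choices by a smooth partition of unity gives a smooth level $\lambda$ on $W^+$. The construction in (i), which used only $\lambda$, now gives the benchmark.
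\end{proof}

\subsection{Proof of Lemma~\ref{lem:recip}}
\begin{proof}
Take $Z_j=1-U_{a,j}$ for $V_{1,a}$, and $Z_j=U_{a,j}$ for $V_{0,a}$. In both cases $|Z_j|\le M$, the mean $z$ lies in $[\alpha,1-\alpha]$, and we must estimate $1/(1-z)=\sum_{j\ge0}z^j$.

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $Z_1,\dots,Z_k$, and let $s_j:=\sigma_j/\binom kj$. Then $\E s_j=z^j$ and $|s_j|\le M^j$. Let $\bar Z$ be the sample mean and $\tau:=1-\alpha/2$. For a small $\delta>0$, define
\[
V:=\mathbf 1\{|\bar Z|\le\tau\}\sum_{0\le j\le\delta k}s_j.
\]

\emph{Boundedness.} For complex $t$ with $|t|=r$, we have $|1+tZ_i|^2\le\exp(2Z_i\operatorname{Re}t+r^2M^2)$. When $|\bar Z|\le\tau$, it follows that
\[
\Bigl|\prod_{i}(1+tZ_i)\Bigr|\le\exp(k\tau r+kr^2M^2/2).
\]
The coefficient of $t^j$ in this product is $\sigma_j$. Apply Cauchy's estimate with $r=j/(k\tau)$, and use $\binom kj\ge(k-j)^j/j!$ and $j!\le e\sqrt j\,(j/e)^j$. For $1\le j\le\delta k$ we obtain
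\[
|s_j|\le e\sqrt j\,\Bigl[\frac{\tau}{1-\delta}\exp\Bigl(\frac{\delta M^2}{2\tau^2}\Bigr)\Bigr]^j.
\]
For small $\delta$ the bracket is less than $1$, so $|V|\le C$.

\emph{Bias.} Hoeffding's inequality gives $\Prb(|\bar Z|>\tau)\le2e^{-k\alpha^2/(8M^2)}$. Therefore
\[
\Bigl|\E V-\frac1{1-z}\Bigr|\le\frac{(1-\alpha)^{\delta k}}\alpha+2(\delta k+1)M^{\delta k}e^{-k\alpha^2/(8M^2)}.
\]
This is at most $Ce^{-ck}$ if we also require $\delta\log M\le\alpha^2/(16M^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Exponential Repair)}
\begin{proof}
Let $\alpha$ be the margin of $W$. Throughout, $m$ is large and all bounds are uniform in $\pi\in W$.

We use the following fact twice. Let $f$ be Lipschitz, and let $Z$ have mean $z$ with $\E|Z-z|^2=O(1/m)$. Then $|\E f(Z)-f(z)|=O(m^{-1/2})$. If $f$ also has bounded second derivatives on a ball of fixed radius about $z$, the bound improves to $O(1/m)$. Indeed,
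\begin{equation}\label{eq:taylor}
|f(Z)-f(z)-\nabla f(z)\cdot(Z-z)|\le C|Z-z|^2,
\end{equation}
by Taylor's theorem inside the ball and by the Lipschitz bound outside it.

\emph{Step 1: the residual estimate is small for every sample.}
If $\hat\pi\notin\Wm$, then $\hat R_a=0$. Otherwise, fix the sample and reorder the first $3k$ observations of each group uniformly at random. Each $\bar U^i$ is then a mean of $k$ draws without replacement. It has expectation $\hat\pi$ and mean squared deviation at most $KM^2/k$.

We have $\Psi_a(\hat\pi,\hat\pi,\hat\pi)=0$, since $\rho^\varepsilon$ has level $\lambda$. The function $\Psi_a$ is Lipschitz on $[-M,M]^{3K}$. In the $C^2$ case it has bounded second derivatives on $(\inte W^+)^3$, which contains a ball of fixed radius about $(\hat\pi,\hat\pi,\hat\pi)$. These bounds are uniform in $\varepsilon\in[0,1]$. The fact above gives
\[
|\hat R_a|\le C_1\gamma_m,\qquad\text{with $C_1>0$ independent of $\varepsilon$}.
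\]

\emph{Step 2: the rates are attainable.}
Let $C_2$ bound $|V_{y,a}|$, and set $C_0:=2C_1C_2|\xi|/r_0$. For large $m$ we have $\varepsilon=C_0\gamma_m\le1$. The correction in line~5 has norm at most $C_1C_2|\xi|\gamma_m=\varepsilon r_0/2$. So, after line~5, $\cC_a$ still contains the ball of radius $\varepsilon r_0/2$ about $\hat\rho_a$.

\emph{Step 3: the pooled residual is exponentially small.}
Define
\begin{gather*}
\bar\rho_a(\pi):=\E_\pi\rho_a^\varepsilon([\bar U^1]),\qquad \bar\lambda(\pi):=\E_\pi\lambda([\bar U^2]),\\
R_a(\pi):=N(\pi_a,\bar\rho_a(\pi))-\bar\lambda(\pi)D(\pi_a,\bar\rho_a(\pi)).
\end{gather*}
The level $\bar\lambda$ does not depend on the group. The blocks are independent, and $N$ and $D$ are affine in $p$ and in $\rho$ separately. Hence $\E_\pi\Psi_a(\bar U^1,\bar U^2,\bar U^3)=R_a(\pi)$.

Averaging over reorderings preserves this mean. By Hoeffding's inequality, the truncation in line~3 changes it by $O(e^{-cm})$. The fourth block is independent of $\hat R_a$. By Lemma~\ref{lem:recip}, the pooled rates after line~5 are therefore
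\[
\tilde\rho_a(\pi)=\bar\rho_a(\pi)-R_a(\pi)\,v(\pi_a)+O(e^{-cm}).
\]
By \eqref{eq:move}, the remaining residual
\[
H_a(\pi):=N(\pi_a,\tilde\rho_a(\pi))-\bar\lambda(\pi)D(\pi_a,\tilde\rho_a(\pi))
\]
satisfies $|H_a|\le e^{-c_1m}$ on $W$ for some $c_1>0$.

\emph{Step 4: interpolation.}
The function $H_a$ is a polynomial of degree at most $2m+1\le3m$ in each coordinate. Apply Bernstein's inequality to one coordinate at a time, with $\varrho=e^{c_1/(6K)}$. This gives $r\in(0,\alpha/2]$, independent of $m$, such that $|H_a|\le e^{-c_1m/2}$ on every complex polydisc of radius $r$ centered in $W$. On these polydiscs, the functions
\[
g_{1,a}:=\frac{H_a}{\pi_a},\qquad g_{0,a}:=\frac{H_a}{1-\pi_a}
\]
are analytic and bounded by $A_m:=(2/\alpha)e^{-c_1m/2}$. Let $g$ be any one of them. Cauchy's estimates give $|\partial^\nu g|/\nu!\le A_mr^{-|\nu|}$ on $W$, for every multi-index $\nu$.

Choose $c_2\in(0,1]$ with $Kc_2\log(2M/r)\le c_1/8$, and let $J:=\lfloor c_2m\rfloor$. We take the constant $c$ of the theorem to be at most $c_2$. Then we may enlarge $\Gamma$ within $W'$ so that each side $b$ has exactly $J+1$ nodes $x_{b,1},\dots,x_{b,J+1}$. The Newton interpolant of $g$ on $\Gamma$ is
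\[
g^\Gamma(\pi)=\sum_{\nu\in\{0,\dots,J\}^K}g[\nu]\prod_{b\in\cA}\prod_{j=1}^{\nu_b}(\pi_b-x_{b,j}).
\]
Here $g[\nu]$ is the mixed divided difference on the first $\nu_b+1$ nodes of each side $b$. By the Hermite--Genocchi formula, it is an average of $\partial^\nu g/\nu!$ over the convex hull of those nodes. So $|g[\nu]|\le A_mr^{-|\nu|}$.

Let $\hat g$ be obtained from $g^\Gamma$ by replacing each factor $\pi_b-x_{b,j}$ with $U_{b,j}-x_{b,j}$. The factors in each product are independent and bounded by $2M$. Hence
\[
\E_\pi\hat g=g^\Gamma(\pi),\qquad |\hat g|\le A_m(J+1)^K(2M/r)^{KJ}\le e^{-c_1m/4}.
\]
Line~6 subtracts from $\hat\rho_a$ the vector
\begin{equation}\label{eq:interp}
(\xi_1\hat g_{1,a},\ \xi_0\hat g_{0,a}).
\end{equation}
For large $m$ its norm is less than $\varepsilon r_0/2$. By Step~2, the final rates lie in $\cC_a$.

Subtracting $(\xi_1g_{1,a},\xi_0g_{0,a})=H_a\,v(\pi_a)$ from $\tilde\rho_a$ would cancel the residual exactly, by \eqref{eq:move}. The final pooled rates use the interpolants in place of $g_{1,a}$ and $g_{0,a}$, so
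\begin{equation}\label{eq:final}
\bigl|N(\pi_a,\rho_a(\pi))-\bar\lambda(\pi)D(\pi_a,\rho_a(\pi))\bigr|\le C\max_y\bigl|g_{y,a}(\pi)-g_{y,a}^\Gamma(\pi)\bigr|.
\end{equation}
The right side is zero on $\Gamma$. On $W$ it is at most $C(A_m+e^{-c_1m/4})$.

Now let $\pi\in W'$, and suppose $w\le r^2/e$. Adjoin $\pi_b$ as a last node on each side $b$, using confluent differences if nodes repeat. The enlarged Newton formula is exact at $\pi$. So $g(\pi)-g^\Gamma(\pi)$ is the sum of its terms with $\nu_b=J+1$ for some $b$. Each term is at most $A_m(w/r)^{|\nu|}$ in modulus. Since $w/r\le1/2$ and $w/r\le(w/e)^{1/2}$,
\begin{equation}\label{eq:smallw}
|g(\pi)-g^\Gamma(\pi)|\le K2^KA_m(w/r)^{J+1}\le K2^KA_m(w/e)^{c_2m/2}.
\end{equation}

\emph{Step 5: utility and realized gap.}
For every sample, $|\hat\rho_a-\rho_a^*([\bar U^1])|\le C\gamma_m$. Applying the fact at the start of the proof to $f(u)=\rho_a^*([u])$ and $Z=\bar U^1$ gives the bound on the rates in (ii). The risk bound follows because the risk is affine in the rates.

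Positivity of $D(p,\rho)$ does not depend on $p\in(0,1)$. By compactness, $D(\pi_a,\cdot)$ is bounded below by a positive constant on a fixed neighborhood of $\rho_a^*(W^+)$, and $\phi(\pi_a,\cdot)$ is Lipschitz there. Hence
\[
|\phi(\pi_a,\hat\rho_a)-\lambda(\pi)|\le C\bigl(\gamma_m+|\bar U^1-\pi|\bigr)\qquad\text{for all }a.
\]
Taking expectations gives (iii).

\emph{Step 6: fairness.}
By (ii), the pooled denominators are bounded below by a positive constant. Dividing \eqref{eq:final} by them bounds $|\phi(\pi_a,\rho_a(\pi))-\bar\lambda(\pi)|$ in every group. So the rule is fair on $\Gamma$, and $\Gap(h,W)\le e^{-c_1m/5}$ for large $m$.

If $w\le r^2/e$, then \eqref{eq:smallw} gives $\Gap(h,W')\le(w/e)^{c_2m/2}$, since $A_m\to0$ absorbs the constants. If $w>r^2/e$, then $\log(e/w)<2\log(e/r)$. In that case $e^{-c_1m/5}\le(w/e)^{cm}$ whenever $c\le c_1/(10\log(e/r))$. Taking $c$ small enough proves (i).
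\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}
\begin{proof}
Lemma~\ref{lem:select}(ii) gives a benchmark with interior rates. By compactness, its acceptance rates lie in $[2\eta,1-2\eta]$ for all sufficiently small $\eta$. For large $m$, the rule of Theorem~\ref{thm:upper} then has acceptance rates in $[\eta,1-\eta]$, so $\Gap_m^*(W')\le(w/e)^{cm}$.

Since $\log(e/w)\ge1$, Theorem~\ref{thm:lower} gives $\Gap_m^*(W')\ge(w/e)^{Cm}$. The largest grid size is at least $\lfloor cm\rfloor$ by Theorem~\ref{thm:upper}. It is at most $2m+1$ by Theorem~\ref{thm:tri}(iii), because $L<\infty$ implies overlap.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mis}}
\begin{proof}
The rule reads $S$ only through the indicators $\mathbf 1\{X'_{a,j}\in E_a\}$. Their true means are within $\delta$ of $Q_{a,\pi_a}(E_a)$. They therefore have the law that the model assigns to them at some $\pi'$ with $|\pi'_a-\pi_a|\le M\delta$ for all $a$. By hypothesis, $\pi'\in W$.

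The true rates of each realized classifier are within $\delta$ of its rates in the model. So the true pooled rates are within $\delta$ of $\rho_a(\pi')$ in each coordinate. Near these points the denominators are bounded below and $\phi$ is Lipschitz. Hence the true gap is at most $\gap(\pi',\rho(\pi'))+C\delta\le e^{-cm}+C\delta$.
\end{proof}

\end{document}
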